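# Can a single ratio reconcile "priors" and "priors"?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear inverse problem with Gaussian noise, the conditional mean solves a penalized least squares problem, whatever the prior. Gribonval and Machart proved this by three successive reductions to a theorem on white denoising, which has since been given shorter proofs by convex duality. We give a direct proof that needs neither the reductions nor the denoising theorem. The evidence divided by the likelihood is an average of exponentials of affine functions of the observation, hence strictly convex, and the penalty is minus the logarithm of its minimum. Two derivatives of this ratio and the implicit function theorem yield injectivity of the estimator, uniqueness of the minimizer and of the stationary point, and smoothness of the penalty. We also correct the conditions on an auxiliary function in the original statement.

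## 1 Introduction

Suppose that we observe $Y=AZ+B$, where $A\in\mathbb R^{n\times D}$, the unknown $Z$ has distribution $P_Z$, and the noise $B\sim\mathcal N(0,\Sigma)$ is independent of $Z$. With $\|x\|_\Sigma^2:=x^\top\Sigma^{-1}x$, put

$$q_y(z):=\tfrac12\|y-Az\|_\Sigma^2,\qquad m(y):=\mathbb E\,e^{-q_y(Z)}.$$

Up to the same constant factor, $e^{-q_y(z)}$ is the likelihood and $m(y)$ is the density of $Y$, also called the *evidence*.

### 1.1 Two descriptions of one estimator

The Bayesian minimum mean squared error (MMSE) estimator is the conditional mean

$$\psi(y):=\mathbb E(Z\mid Y=y)=\frac{\mathbb E\big[Z\,e^{-q_y(Z)}\big]}{m(y)}.\tag{1}$$

A regularization-based estimator instead minimizes $q_y(z)+\phi(z)$, for a penalty $\phi$ that does not depend on $y$.

Gribonval [1] showed that, when $A=\Sigma=\mathbf I$, the estimator (1) is always of the second kind. Gribonval and Machart [2, Theorem 2] extended this to colored noise and full rank matrices. Their theorem also asserts that $\psi$ is injective, that the objective has no other minimizer or stationary point, and that the penalty can be chosen smooth. This is the result that we reprove.

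### 1.2 How much does the proof require?

The argument of [1] shows that the Jacobian of $\psi$ is positive definite, inverts $\psi$, and differentiates a penalty defined through the inverse. In [2], this result is carried to colored noise by whitening, then to $A=[\mathbf I\ \ \mathbf 0]$, and finally to general $A$ by a singular value decomposition.

**The convex duality route.** Later work has shortened the denoising step. Gribonval and Nikolova [4] derive it from their characterization of proximity operators [3]. Proximal representations also appear in [5] for total variation priors and in [6] for log-concave priors. The shortest argument we know is written out by Liu [7, Lemma 1 and Appendix A] for compactly supported priors; see also [8, Appendix A] and [9, Proposition 2.2]. It identifies the gradient and Hessian of a log-partition function with the posterior mean and covariance, takes the convex conjugate, and applies Fenchel's equality. Pritchard and Parhi [10] express the same penalty as an upper Moreau envelope of $-\log m$. These results concern denoising, and the full theorem is obtained from them through the reductions of [2].

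### 1.3 Main contributions

Our proof treats all $A$ and $\Sigma$ at once, using only the ratio of the evidence to the likelihood,

$$R_z(y):=\frac{m(y)}{e^{-q_y(z)}}=\mathbb E\,e^{\,q_y(z)-q_y(Z)}.\tag{2}$$

*Theorem* (Informal version). For a non-degenerate prior and an invertible $A$, the conditional mean $\psi(y)$ is the only minimizer and the only stationary point of

$$z\mapsto\tfrac12\|y-Az\|_\Sigma^2-\log\min_vR_z(v),$$

over the set where the inner minimum is attained. For an under-determined problem, one adds a term that fixes the component of $z$ along $\ker A$.

The contribution is the proof. The penalty is that of [1, 2], and for denoising the formula above is a rewriting of those in [7, 10]. The term along $\ker A$, built from an auxiliary function $h$, is taken from [2]. Minimizing a recentered moment generating function, which is what (2) amounts to, is a classical device of Chernoff [11].

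The statement printed in [2] admits some functions $h$ for which its conclusions are false. We prove it with the conditions on $h$ corrected, and give a counterexample for each correction. Nothing more is asked of $P_Z$, $A$ or $\Sigma$.

### 1.4 Outline of the paper

Section 2 contains the whole proof. Section 3 compares the penalty, the hypotheses and the argument with earlier ones. Section 4 concludes.

## 2 Steps to the main result

We fix the setting, study the ratio (2), and read the theorem off its properties.

### 2.1 Setting

As in [2], $\Sigma$ is positive definite, $A$ has rank $n\le D$, and $P_Z$ is *non-degenerate*: no affine hyperplane has probability one. Other ranks are covered in Remark 2. The theorem presupposes that (1) exists, that is,

$$\mathbb E\big[\|Z\|\,e^{-q_y(Z)}\big]<\infty\quad\text{for all }y.\tag{3}$$

This holds if $\mathbb E\|Z\|<\infty$, and for every prior if $A$ is invertible.

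The expectations in (1) and (2) can be differentiated in $y$ under the expectation sign, to any order. Indeed, with $T:=\Sigma^{-1}AZ$ we have $e^{-q_y(Z)}=e^{-q_y(0)}e^{y^\top T}e^{-q_0(Z)}$, and for $\|y\|_\infty\le r$,

$$\|T\|_1^k\,e^{y^\top T}\le k!\,e^{(r+1)\|T\|_1}\le k!\sum_{\epsilon\in\{\pm1\}^n}e^{(r+1)\epsilon^\top T}.$$

By (3), the last sum times $(1+\|Z\|)e^{-q_0(Z)}$ is integrable, so dominated convergence applies. In particular $m$, $\psi$ and $(y,z)\mapsto R_z(y)$ are $C^\infty$.

Since $h$ may be non-smooth, we call $x$ a *stationary point* of $f$ if $f(x)<\infty$ and $f(x')\ge f(x)-o(\|x'-x\|)$ as $x'\to x$. Minimizers are stationary. Where $f$ is differentiable, the condition means $\nabla f(x)=0$. If $g$ is smooth and $g(t)$ is stationary for $f$, then $t$ is stationary for $f\circ g$, because $g$ is locally Lipschitz.

### 2.2 The evidence-to-likelihood ratio

**Lemma 1.** *The set $\Omega:=\psi(\mathbb R^n)+\ker A$ is open. For $z\in\Omega$, the equation $A\psi(y)=Az$ has exactly one solution $y=u(z)$, and this solution is the unique global minimizer of $R_z$. The map $u:\Omega\to\mathbb R^n$ is $C^\infty$.*

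*Proof.* The exponent in (2) is affine in $y$, with gradient $X:=\Sigma^{-1}A(Z-z)$. Therefore

$$\nabla R_z(y)=\mathbb E\big[X\,e^{\,q_y(z)-q_y(Z)}\big]=R_z(y)\,\Sigma^{-1}A\big(\psi(y)-z\big),\tag{4}$$

$$\nabla^2R_z(y)=\mathbb E\big[XX^\top e^{\,q_y(z)-q_y(Z)}\big]\succ0.\tag{5}$$

The inequality is strict because $w\neq0$ implies $A^\top\Sigma^{-1}w\ne0$, so that $w^\top X$ is not almost surely zero.

By (5), $R_z$ is strictly convex, so any zero of its gradient is its unique global minimizer. By (4), these zeros are the solutions of $A\psi(y)=Az$, and one exists exactly when $z\in\Omega$. By (5) again, the implicit function theorem provides a $C^\infty$ solution $y$ of $\nabla R_z(y)=0$ for $z$ near any point of $\Omega$. Hence $\Omega$ is open and, by uniqueness, $u$ is $C^\infty$. $\square$

### 2.3 The inverse problem

Let $N$ be any $(D-n)\times D$ matrix such that $z\mapsto(Az,Nz)$ is invertible. Let $h:\mathbb R^{D-n}\times\mathbb R^{D-n}\to[0,\infty)$ satisfy $h(a,b)=0\Leftrightarrow a=b$. For $z\in\Omega$, define

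$$\phi(z):=-\log R_z(u(z)),\qquad H(z):=h\big(Nz,N\psi(u(z))\big),\qquad\phi^h(z):=\phi(z)+H(z),$$

and set $\phi^h:=+\infty$ outside $\Omega$. When $n=D$, we simply have $H=0$. Note that $q_y(z)$, $u(z)$ and $\phi(z)$ depend on $z$ only through $Az$.

**Theorem 1** (Main result; [2, Theorem 2], with the conditions on $h$ corrected). *In the setting above, let $F_y(z):=\frac12\|y-Az\|_\Sigma^2+\phi^h(z)$. Then:*

1. *$\psi$ is injective.*
2. *For every $y$, $\psi(y)$ is the unique global minimizer of $F_y$.*
3. *$\phi^h$ is $C^\infty$ on $\Omega$ if and only if $(v,a)\mapsto h(a,N\psi(v))$ is $C^\infty$. This holds whenever $h$ is $C^\infty$. If $h(a,b)$ depends only on $a-b$, it holds if and only if $h$ is $C^\infty$.*
4. *For every $y$, $\psi(y)$ is the unique stationary point of $F_y$, provided that*

$$\text{for each }b\in N\psi(\mathbb R^n),\text{ the only stationary point of }h(\cdot,b)\text{ is }b.\tag{S}$$

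Condition (S) holds whenever $h$ is convex in its first argument. The choice $h(a,b)=\|a-b\|_2^2$ gives all the properties together.

*Proof.* **1.** By Lemma 1, $u(\psi(y))=y$.

**2.** By (2), $q_y(z)=\log R_z(y)-\log m(y)$. So, for $z\in\Omega$,

$$F_y(z)+\log m(y)=\log\frac{R_z(y)}{R_z(u(z))}+H(z).\tag{6}$$

Both terms on the right are nonnegative. The first vanishes exactly when $u(z)=y$, by Lemma 1. The second vanishes exactly when $Nz=N\psi(u(z))$. As $Az=A\psi(u(z))$ always holds, this means $z=\psi(u(z))$. Thus both vanish exactly when $z=\psi(y)$.

**3.** Let $\Gamma(v,a)$ be the solution $z$ of the linear system $Az=A\psi(v)$, $Nz=a$. The map $\Gamma$ is a $C^\infty$ bijection onto $\Omega$, with $C^\infty$ inverse $z\mapsto(u(z),Nz)$. Since $\phi$ is $C^\infty$ by Lemma 1, $\phi^h$ is $C^\infty$ if and only if $H(\Gamma(v,a))=h(a,N\psi(v))$ is. The two special cases follow, respectively, by composition and by fixing $v$.

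**4.** The minimizer $\psi(y)$ is stationary. Conversely, let $z$ be stationary for $F_y$, and put $v:=u(z)$. As a function of $a$, $F_y(\Gamma(v,a))$ equals $h(a,N\psi(v))$ plus a constant, and it is stationary at $a=Nz$. By (S), $Nz=N\psi(v)$, so $z=\psi(v)$.

It remains to see that $v=y$. The smooth map $s:=\psi\circ u$ fixes $z$, and satisfies $A\circ s=A$ and $H\circ s=0$ on $\Omega$. Hence $z$ is stationary for $F_y\circ s=q_y+\phi$. By item 2, it also minimizes $F_v\circ s=q_v+\phi$. Both functions are smooth, so both gradients vanish at $z$, and their difference is

$$0=\nabla(q_v-q_y)(z)=A^\top\Sigma^{-1}(y-v).$$

Since $A^\top$ is injective, $v=y$. $\square$

*Remark* 1. If $A$ is invertible, then $u=\psi^{-1}$, so $\psi$ is a $C^\infty$ diffeomorphism onto $\Omega$ and the penalty is $C^\infty$ there. White denoising is the special case $A=\Sigma=\mathbf I$.

*Remark* 2. If $A$ has rank $r$ with $0<r<n$, for instance if it is tall, write $A=CA'$ with $A'\in\mathbb R^{r\times D}$ and $C^\top\Sigma^{-1}C=\mathbf I$. Put $y':=C^\top\Sigma^{-1}y$. Then $q_y(z)$ and $\frac12\|y'-A'z\|_2^2$ differ by a function of $y$ alone, so they give the same conditional mean, minimizers and stationary points. Theorem 1 for $(A',\mathbf I)$ therefore yields items 2–4. Injectivity is lost, since $\psi(y)$ depends only on $y'$.

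## 3 Connections with earlier statements and proofs

The proof is now complete. We check that it concerns the same objects as [2], and compare it with the known arguments.

### 3.1 The same penalty

Take for $N$ the last $D-n$ rows of $V^\top$ in the singular value decomposition used in [2]. The term involving $h$ in that paper is then exactly $H$.

The other term in [2] is the penalty of [1] for a whitened model $WY=WAZ+WB$, with $W^\top W=\Sigma^{-1}$, evaluated at $WAz$. For a denoiser $d$ with evidence $p$, that penalty is

$$x\mapsto-\tfrac12\|d^{-1}(x)-x\|_2^2-\log p(d^{-1}(x))$$

on the range of $d$, and $+\infty$ elsewhere. Here $d(Wy)=WA\psi(y)$ and $p(Wy)=(2\pi)^{-n/2}m(y)$. The term is therefore finite exactly on $\Omega$, where it equals

$$-q_{u(z)}(z)-\log m(u(z))+\tfrac n2\log2\pi=\phi(z)+\tfrac n2\log2\pi.$$

So $\phi^h$ is the penalty $\phi^h_{A,\Sigma,P_Z}$ of [2], up to an additive constant.

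### 3.2 Relating the conditions on $h$ to the printed ones

Theorem 2 of [2] assumes only that $h\ge0$ and that $h(a,b)=0\Rightarrow a=b$. Take $Z\sim\mathcal N(0,\mathbf I_2)$, $A=[1\ \ 0]$, $N=[0\ \ 1]$ and $\Sigma=1$. Then $\psi(y)=(y/2,0)$ and

$$F_y(z)=\tfrac12(y-z_1)^2+\tfrac12z_1^2+h(z_2,0)+\text{const}.$$

Each of the following functions meets the printed assumption and contradicts a printed conclusion.

- For $h\equiv1$, the minimizers form a line. This is why we require $h(b,b)=0$, as was presumably intended.
- For $h(a,b)=(1+|b|)(a-b)^2$, the penalty is $C^\infty$ although $h$ is not. The penalty only sees the values $b\in N\psi(\mathbb R^n)$, and item 3 gives the exact criterion.
- For $h(a,b)=(a-b)^2e^{-(a-b)^2}$, the points $(y/2,\pm1)$ are also stationary. This is why we require (S).

In fact, for differentiable $h$, condition (S) is necessary for item 4 under every prior. Suppose that $a\neq N\psi(v)$ is stationary for $h(\cdot,N\psi(v))$, and put $z:=\Gamma(v,a)$. Then $\nabla F_0(z)$ is orthogonal to $\ker A$, so it equals $A^\top\Sigma^{-1}y$ for some $y$. For this $y$ we have $\nabla F_y(z)=0$, whereas $z\ne\psi(y)$ because $H(z)>0$.

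### 3.3 What has been saved

The convexity behind Lemma 1 is the one that underlies the duality route. With $\Lambda(\theta):=\log\mathbb E\,e^{\theta^\top AZ-q_0(Z)}$, we have

$$\log R_z(\Sigma\theta)=\Lambda(\theta)-\theta^\top Az+q_0(z).$$

Thus $\phi(z)=\Lambda^*(Az)-q_0(z)$ on $\Omega$, where $\Lambda^*$ is the convex conjugate. Working with $R_z$ itself, already centered at $z$ and without the logarithm, shortens or removes each of the following steps.

| Step | Duality route, followed by [2] | Section 2 |
|---|---|---|
| Strict convexity | Identify $\nabla^2\Lambda$ with a posterior covariance | Differentiate an exponential twice |
| Unique minimizer | Conjugate $\Lambda$ and apply Fenchel's equality | Compare $R_z(y)$ with its minimum |
| Unique stationary point | Compute the gradient of $\Lambda^*$ | Subtract two objectives, which cancels the penalty |
| Colored noise | Whiten and transfer each property | No step needed |
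| General $A$ | Treat $[\mathbf I\ \ \mathbf 0]$, then transfer each property through the SVD | The term $H$ in (6) |

Both routes differentiate under the expectation and use the implicit function theorem once. Beyond elementary calculus, ours uses nothing else, and it never computes a derivative of the estimator or of the penalty.

## 4 Prospects

The theorem of Gribonval and Machart follows from the two derivatives (4) and (5) and the identity (6). The Gaussian model enters through one cancellation: the difference $q_y(z)-q_y(z')$ is affine in $y$. The exponential family models studied in [4] share this property. For other noise models the ratio of the evidence to the likelihood is still defined, but its minimizer need not be related to the conditional mean. It would be interesting to know which Bayesian estimators, if any, it then describes.

## References

[1] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59(5):2405–2410, 2011.

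[2] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? In *Advances in Neural Information Processing Systems 26*, pages 2193–2201, 2013.

[3] R. Gribonval and M. Nikolova. A characterization of proximity operators. *Journal of Mathematical Imaging and Vision*, 62:773–789, 2020.

[4] R. Gribonval and M. Nikolova. On Bayesian estimation and proximity operators. *Applied and Computational Harmonic Analysis*, 50:49–72, 2021.

[5] C. Louchet and L. Moisan. Posterior expectation of the total variation model: properties and experiments. *SIAM Journal on Imaging Sciences*, 6(4):2640–2684, 2013.

[6] J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *Journal of Mathematical Imaging and Vision*, 63:821–854, 2021.

[7] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

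[8] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

[9] W. Liang, C. Wen and J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183, 2026.

[10] H. Pritchard and R. Parhi. Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers. arXiv:2510.27211, 2025.

[11] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.
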